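# A Short Proof of the Optimal Policy and the Value Bound for Ramp-Constrained Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper has two aims: to simplify the derivation of the optimal storage policy of Faghih, Roozbehani, and Dahleh, and to obtain their sharp bound on the long-run value of storage from the same one-stage lemma. The storage is lossless, its capacity is an integer multiple of a symmetric ramp limit, and prices are independent, bounded, and non-negative. The lemma says that one stage of optimal trading replaces each marginal value by the median of the price and the two neighboring marginal values. For convex holding penalties that are linear between multiples of the ramp limit, averaging the median gives the finite-horizon policy and value function. Without penalties, and for prices with a common mean and a common range, an explicit fixed point of the median rule gives the long-run bound, its attainment, and the solution of the Bellman equation. We also correct the original intercept formulas, and show that the long-run bound can fail when the mean varies with the stage.

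*Key words:* ramp-constrained storage; dynamic programming; threshold policy

## 1. Introduction

A storage device earns money by buying energy at low prices and selling it at high prices. Its earnings are limited by its capacity $\overline s$ and by the amount $\overline v$ that it can move in one stage. Faghih, Roozbehani, and Dahleh (2012), hereafter FRD, quantified these limits in two theorems for lossless storage with $\overline s=n\overline v$ and independent prices. The first gives the optimal finite-horizon policy and the value function. The second states that, for identically distributed prices in an interval of length $\Delta$, the largest possible long-run profit per stage is $\overline v\Delta\,n/(2(n+1))$. We prove both from one elementary lemma. All references to FRD are to the arXiv version.

Two lines of earlier work bear on the proof. The first concerns the warehouse problem and sequential allocation. Secomandi (2010) showed, for Markov prices and limited injection and withdrawal rates, that optimal trading is described by basestock targets. Our lemma starts from the same principle of moving toward a target as far as the ramp allows. In the sequential assignment problem of Derman, Lieberman, and Ross (1972), each threshold is the expectation of an observation clipped between two thresholds of the next stage, and the recursion below has that form. The lemma can also be seen as a case of the classical fact that infimal convolution merges the slopes of convex piecewise linear functions. We prove it directly.

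The second line concerns electricity storage. Closest to our lemma is Theorem 4 of Xu, Korpås, and Botterud (2019), who allow losses. They use dual decomposition to compute the distribution of the marginal value of stored energy, taking concavity of the profit function as given. Without losses, their formula is the distribution of a clipped price, so we do not claim the median rule as new. We also follow their convention of infinite marginal values outside the feasible range. Qin, Lestas, and Xu (2024) prove the concavity separately, and use prices concentrated at the ends of an interval to bound storage bids. Anunrojwong, Kumar, and Kumar (2026) study a different question in a similar model, namely regret against hindsight when capacity grows with the horizon. We know of no proof of the long-run bound other than the one in FRD.

Our contribution is a shorter route to the two theorems. For the first, FRD take expectations and then prove that the thresholds are ordered, by two rearrangements of sums over price ranges. A further induction gives continuity. We keep the backward induction, but read off both properties before taking expectations, where they are immediate.

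For the second theorem we use a different argument. FRD assert that the threshold policy extends to the infinite horizon, bound its stage cost, solve a Markov chain, and check the Bellman equation in a separate step. We write down a solution of the Bellman equation for two-point prices, which the median rule reduces to a three-term linear identity. The same function then bounds every policy under every price distribution with the same mean and range. This last step combines two standard devices: the chord bound of Edmundson and Madansky (Madansky 1959), and the telescoping argument of average-cost dynamic programming (Bertsekas 2000). The proof uses neither the first theorem, nor the existence of a stationary optimal policy, nor a limit theorem for Markov chains. It also avoids an invalid step in the original (Remark 4).

Section 2 sets up the model. Section 3 treats the finite horizon, and Section 4 the long run. Remarks 1 and 3 record the places where the printed statements need correction or interpretation. Section 5 concludes, and the Appendix contains the proofs.

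## 2. The Storage Model

### 2.1. Notation

We write $x^+=\max\{x,0\}$. For $\alpha\le\beta$, possibly infinite, let

$$\operatorname{med}(\alpha,x,\beta)=\max\{\alpha,\min\{x,\beta\}\}.$$

This is the median of the three numbers, and it is non-decreasing in each of them. *Cell* $i$ is the closed interval $[i\overline v,(i+1)\overline v]$.

### 2.2. Formulation

**The Decisions.** At stage $k$ the owner sees the price $\lambda_k$ and then buys an amount $v_k\in[-\overline v,\overline v]$. A negative amount is a sale. A policy may use the initial state and all prices seen so far.

**The Price.** The prices are independent, and $\lambda_k$ takes values in $[\lambda_k^{\min},\lambda_k^{\max}]\subset[0,\infty)$. Its mean is $\overline\lambda_k$ and its distribution function is $F_k$. The distributions need not be discrete.

**The States.** The stored energy obeys $s_{k+1}=s_k+v_k$ and must stay in $[0,\overline s]$, where $\overline s=n\overline v$ for an integer $n\ge1$.

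**Penalty and Salvage Value.** Energy left at stage $N$ is worth $\hat t\in[\lambda_N^{\min},\lambda_N^{\max}]$ per unit. The penalties $h_k:[0,\infty)\to[0,\infty)$, $0\le k\le N$, are convex and non-decreasing, with $h_k(s)=h_k^is+c_k^i$ on cell $i$. Their values above $\overline s$ do not affect the problem. As in Remark 3 of FRD, these values are chosen so that

$$h_k^i>\lambda_k^{\max}\qquad\text{for } i\ge n. \tag{1}$$

**The Optimization Problem.** The owner minimizes, over feasible policies,

$$\mathbf E\Big[\sum_{k=0}^{N-1}\big(h_k(s_k)+\lambda_kv_k\big)-\hat t\,s_N\Big]. \tag{2}$$

The value function $V_k(s)$ is the optimal expected cost from state $s$ at stage $k$, before $\lambda_k$ is seen.

## 3. Characterization of the Optimal Policy

### 3.1. One Stage of Trading

**Definition 1.** Let $D=[0,\ell\overline v]$ for a positive integer $\ell$, or let $D=[0,\infty)$ and $\ell=\infty$. A function $U:D\to\mathbb R$ *has thresholds* $(t^i)_{0\le i<\ell}$ if it is affine with slope $-t^i$ on each cell $i$, and $t^0\ge t^1\ge\cdots$. We set $t^{-1}=+\infty$ and, if $\ell$ is finite, $t^\ell=-\infty$. For a price $\lambda$, define

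$$T_\lambda U(s)=\min\{\lambda v+U(s+v):\ |v|\le\overline v,\ s+v\in D\}.$$

Because the cells are closed, a function with thresholds is continuous, and hence convex. It is determined by its thresholds and its value at $0$. Indeed, $U(s)=-t^is+e^i$ on cell $i$, where

$$e^0=U(0),\qquad e^i=e^{i-1}+i\overline v\,(t^i-t^{i-1})\quad(i\ge1). \tag{3}$$

**Lemma 1.** *Let $U$ have thresholds $(t^i)$, and let $\lambda\in\mathbb R$. For $s$ in cell $i$, the minimum defining $T_\lambda U(s)$ is attained at*

$$v^*=\begin{cases}-\overline v, & t^{i-1}<\lambda,\\ i\overline v-s, & t^i<\lambda\le t^{i-1},\\ (i+1)\overline v-s, & t^{i+1}<\lambda\le t^i,\\ \overline v, & \lambda\le t^{i+1}.\end{cases} \tag{4}$$

*The function $T_\lambda U$ has thresholds $\operatorname{med}(t^{i+1},\lambda,t^{i-1})$, and $T_\lambda U(0)=U(0)-\overline v\,(t^0-\lambda)^+$.*

*Proof.* Given in the Appendix. ∎

### 3.2. The Finite-Horizon Policy and Value Function

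**Theorem 1 (FRD, Theorem 1).** *Consider problem (2) under the assumptions of Section 2.2. Put $t_N^i=\hat t$ for $0\le i<n$, put $t_N^i=-h_N^i$ for $i\ge n$, and put $e_N^0=0$. Let $t_k^{-1}=+\infty$ for all $k$. For $k<N$ and $i\ge0$, define*

$$t_k^i=\mathbf E\big[\operatorname{med}(t_{k+1}^{i+1},\lambda_k,t_{k+1}^{i-1})\big]-h_k^i, \tag{5}$$

$$e_k^0=c_k^0+e_{k+1}^0-\overline v\,\mathbf E\big[(t_{k+1}^0-\lambda_k)^+\big]. \tag{6}$$

*Then $t_k^i$ is non-increasing in $i$, and the following hold.*

*(i) It is optimal at stage $k$ to use rule (4) with $s=s_k$, $\lambda=\lambda_k$, and the thresholds $(t_{k+1}^i)$.*

*(ii) The value function is convex and piecewise linear, with $V_k(s)=-t_k^is+e_k^i$ on cell $i$. The intercepts $e_k^i$ are obtained from $e_k^0$ by (3).*

*Proof.* Given in the Appendix. ∎

For $s>\overline s$, part (ii) refers, as in FRD, to the problem in which capacity is enforced only by the penalties (1). For $i=0$, the first case of (4) is empty and the second empties the storage, so (4) is exactly the policy of FRD.

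### 3.3. The Recursions in Expanded Form

FRD state their recursions in terms of

$$\Phi_k(\alpha,\beta]=\mathbf E\big[(\lambda_k-\alpha)\mathbf 1\{\alpha<\lambda_k\le\beta\}\big].$$

Theorem 1 already determines every threshold and intercept. The next statement translates it into their notation.

**Proposition 1.** *In Theorem 1, fix $k<N$ and abbreviate $t^j=t_{k+1}^j$ and $e^j=e_{k+1}^j$. Then, for $i\ge1$,*

$$\begin{aligned}
t_k^0&=t^1+\Phi_k(t^1,\lambda_k^{\max}]-h_k^0,\\
t_k^i&=t^{i-1}-h_k^i+\Phi_k(t^{i+1},t^{i-1}]+(t^{i+1}-t^{i-1})F_k(t^{i-1}),\\
e_k^0&=c_k^0+e^0+\mathbf E\big[(\overline v\lambda_k+e^1-e^0-\overline vt^1)\mathbf 1\{\lambda_k\le t^0\}\big],\\
e_k^i&=c_k^i+\overline v\,\overline\lambda_k+e^{i-1}-\overline vt^{i+1}+(e^i-e^{i-1})F_k(t^{i-1})+(e^{i+1}-e^i)F_k(t^i)\\
&\quad+\overline v\Big\{(i+1)\Phi_k(t^{i+1},t^i]+i\,\Phi_k(t^i,t^{i-1}]-\Phi_k(t^{i-1},\lambda_k^{\max}]-\Phi_k(t^{i+1},\lambda_k^{\max}]\Big\}.
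\end{aligned}$$

*Proof.* Given in the Appendix. ∎

**Remark 1.** These are the recursions of FRD, except that their formula for $e_k^0$ has $\lambda_k^{\min}$ in place of the first $\lambda_k$. The correction is necessary. Take $N=n=\overline v=\hat t=1$, no penalty on $[0,1]$, and $\lambda_0$ uniform on $\{0,1\}$. The optimal cost from an empty storage is $-1/2$, while the printed formula gives $-1$.

The terminal intercepts in FRD are $e_N^i=0$ for $i<n$ and $e_N^i=\overline s(t_N^i-\hat t)$ for $i\ge n$. They agree with (3) for $i\le n$, and for all $i$ if $h_N$ has constant slope above $\overline s$. Otherwise they make $V_N$ discontinuous at an infeasible state, and (3) should be used.

## 4. Characterization of the Long-Run Value of Storage

In this section there is no holding penalty, and all prices lie in one interval $[\lambda_{\min},\lambda_{\max}]$. We assume $\Delta=\lambda_{\max}-\lambda_{\min}>0$, since the case of a constant price is trivial.

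**Definition 2.** For a feasible policy $\pi$ and a given initial state, let

$$\gamma_\pi=\liminf_{N\to\infty}\frac1N\,\mathbf E\Big[\sum_{k=0}^{N-1}\lambda_kv_k\Big].$$

Put $\gamma^*=\inf_\pi\gamma_\pi$. The *long-run value of storage* is $\mathcal V_\infty=-\gamma^*$.

FRD optimize over stationary policies and use a limit in place of the lower limit. Our bounds hold for all policies and are attained by stationary policies for which the limit exists. The results therefore hold under either definition.

**Theorem 2 (FRD, Theorem 2).** *Suppose the prices are independent, lie in $[\lambda_{\min},\lambda_{\max}]$, and have the same mean at every stage, as i.i.d. prices do. Then the following hold for every initial state.*

*(i) The long-run value satisfies*

$$\mathcal V_\infty\le\frac{\overline v\Delta}{2}\,\frac n{n+1}=\frac\Delta2\,\frac{\overline s\,\overline v}{\overline s+\overline v}. \tag{7}$$

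*Equality holds when each price equals $\lambda_{\min}$ or $\lambda_{\max}$ with probability $1/2$.*

*(ii) For that distribution, the Bellman equation $H^*=\mathbf E[T_\lambda H^*]-\gamma^*$ on $[0,\overline s]$ is solved by the convex function given on cell $i$, $0\le i<n$, by*

$$H^*(s)=-\frac{(i+1)\lambda_{\min}+(n-i)\lambda_{\max}}{n+1}\,s-\frac{i(i+1)\Delta\,\overline v}{2(n+1)}. \tag{8}$$

*(iii) If each price equals $\lambda_{\max}$ with probability $a>0$ and $\lambda_{\min}$ otherwise, then, with $b=(1-a)/a$,*

$$\mathcal V_\infty=\overline v\Delta\,\frac{b(1+b+\cdots+b^{n-1})}{(1+b)(1+b+\cdots+b^n)}. \tag{9}$$

*Proof.* Given in the Appendix. ∎

The same proof gives the sharp bound for a prescribed mean.

**Corollary 1 (FRD, Corollary 1).** *Among the price processes of Theorem 2 with mean $\mu\in(\lambda_{\min},\lambda_{\max})$, the long-run value is maximized by the one supported on $\{\lambda_{\min},\lambda_{\max}\}$. The maximum is (9) with $b=(\lambda_{\max}-\mu)/(\mu-\lambda_{\min})$.*

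*Proof.* Given in the Appendix, together with that of Theorem 2. ∎

**Remark 2.** The proof uses independence only through the identity $\mathbf E[\lambda_k\mid\lambda_0,\dots,\lambda_{k-1}]=\mu$. Both upper bounds therefore hold for dependent prices in $[\lambda_{\min},\lambda_{\max}]$ that satisfy this identity.

**Remark 3.** The statement in FRD does not say explicitly that the price distribution is the same at all stages, although its proof treats it that way. Some such condition is needed. If prices alternate deterministically between $\lambda_{\min}$ and $\lambda_{\max}$, then buying and selling $\overline v$ in turn earns $\overline v\Delta/2$ per stage, which exceeds (7).

**Remark 4.** The last step of display (A.5) in FRD replaces the probability that the price reaches the selling threshold by the probability that it equals $\lambda_{\max}$. This fails for general distributions, since it would give zero value to every distribution without an atom at $\lambda_{\max}$. Inequality (A.3) below supplies the comparison with two-point prices.

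## 5. Conclusion

Both theorems follow from the median rule of Lemma 1. Its expectation is the finite-horizon recursion. At the two extreme prices it shifts the list of thresholds one place in either direction, so its fixed point for two-point prices solves a linear equation. That fixed point bounds the long-run value for all independent prices with the same mean and range. As in the original results, the argument relies on lossless storage, a symmetric ramp limit, and a capacity that is a multiple of that limit.

## 6. Appendix

Dividing all energies and costs by $\overline v$ leaves prices and slopes unchanged. We therefore take $\overline v=1$ and $\overline s=n$.

**Proof of Lemma 1.** Let $m\le\ell$ be the number of indices $0\le j<\ell$ with $\lambda\le t^j$. The function $y\mapsto\lambda y+U(y)$ has slope $\lambda-t^j$ on cell $j$, so it is non-increasing up to $m$ and increasing afterwards. An optimal next state is therefore the reachable point nearest to $m$,

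$$y^*=\operatorname{med}(s-1,\,m,\,s+1).$$

This point lies between $s$ and $m$, and hence in $D$.

Let $s\in[i,i+1]$. The four price ranges in (4) correspond, in order, to $m\le i-1$, $m=i$, $m=i+1$, and $m\ge i+2$. They give $y^*=s-1$, $i$, $i+1$, and $s+1$, which proves (4).

It follows that $T_\lambda U(s)=\lambda(y^*-s)+U(y^*)$ is affine on the closed cell, with slope $-t^{i-1}$, $-\lambda$, $-\lambda$, or $-t^{i+1}$, respectively. In every case the slope is $-\operatorname{med}(t^{i+1},\lambda,t^{i-1})$. These medians are non-increasing in $i$ because their arguments are.

Finally, at $s=0$ we have $y^*=1$ if $\lambda\le t^0$, and $y^*=0$ otherwise. Thus $T_\lambda U(0)=U(0)-(t^0-\lambda)^+$. ∎

**Proof of Theorem 1.** First drop the constraint $s_k\le n$, so that $D=[0,\infty)$. Take as terminal cost the function $V_N$ with $V_N(0)=0$ and thresholds $(t_N^i)$. These are ordered because $\hat t\ge0>-h_N^n$ and $h_N$ is convex. Since the prices are independent, the dynamic programming recursion is

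$$V_k=h_k+\mathbf E[T_{\lambda_k}V_{k+1}],$$

and a policy that attains each minimum is optimal. Expectations and sums preserve both affinity on each cell and the order of the slopes. Lemma 1 and backward induction therefore show that $V_k$ has thresholds (5), that $V_k(0)$ is given by (6), and that rule (4) is optimal.

It remains to check that this rule respects the capacity. We have $t_N^n<0$. If $t_{k+1}^n<0$, then $t_{k+1}^{n+1}<0\le\lambda_k$, so the median in (5) for $i=n$ is at most $\lambda_k$. By (1), this gives $t_k^n<0$. Hence $m\le n$ at every stage in the proof of Lemma 1, and $s\le n$ implies $y^*\le n$. The optimal policy of the relaxed problem is thus feasible for (2), and the two objectives agree on feasible paths. ∎

**Proof of Proposition 1.** The two threshold formulas follow from (5) and the identities

$$\begin{aligned}\operatorname{med}(\alpha,\lambda,\infty)&=\alpha+(\lambda-\alpha)^+,\\ \operatorname{med}(\alpha,\lambda,\beta)&=\beta+(\lambda-\alpha)\mathbf 1\{\alpha<\lambda\le\beta\}+(\alpha-\beta)\mathbf 1\{\lambda\le\beta\}.\end{aligned}$$

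The formula for $e_k^0$ is (6), because $e^1-e^0-t^1=-t^0$ by (3).

For $i\ge1$, the intercept of $T_\lambda V_{k+1}$ on cell $i$ is, in the four cases of (4),

$$e^{i-1}-(\lambda-t^{i-1}),\qquad e^i+i(\lambda-t^i),\qquad e^{i+1}+(i+1)(\lambda-t^{i+1}),\qquad e^{i+1}+(\lambda-t^{i+1}).$$

Take expectations with $\lambda=\lambda_k$. The $e$-terms contribute $e^{i-1}+(e^i-e^{i-1})F_k(t^{i-1})+(e^{i+1}-e^i)F_k(t^i)$. The other terms contribute, in order,

$$-\Phi_k(t^{i-1},\lambda_k^{\max}],\quad i\,\Phi_k(t^i,t^{i-1}],\quad (i+1)\Phi_k(t^{i+1},t^i],\quad \overline\lambda_k-t^{i+1}-\Phi_k(t^{i+1},\lambda_k^{\max}].$$

Adding these and $c_k^i$ gives $e_k^i$. ∎

**Proof of Theorem 2 and Corollary 1.** Write the common mean as $a\lambda_{\max}+q\lambda_{\min}$, where $q=1-a$. With $0^0=1$, put

$$Z=\sum_{j=0}^na^jq^{n-j},\qquad p_j=\frac{a^jq^{n-j}}Z\quad(0\le j\le n),\qquad g=q(1-p_0).$$

For $a>0$, substituting $b=q/a$ shows that $\Delta g$ is the right side of (9). The $p_j$ are the stationary probabilities that appear in FRD, but we use only their explicit form.

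*A fixed point.* For $-1\le i\le n$, let $\tau^i=\lambda_{\min}+\Delta\sum_{j>i}p_j$. This sequence is non-increasing, from $\tau^{-1}=\lambda_{\max}$ to $\tau^n=\lambda_{\min}$. Since $ap_i=qp_{i+1}$,

$$a\,\tau^{i-1}+q\,\tau^{i+1}=\tau^i\qquad(0\le i<n). \tag{A.1}$$

Let $H$ be the function on $D=[0,n]$ with $H(0)=0$ and thresholds $\tau^0,\dots,\tau^{n-1}$. By Lemma 1, the $i$th thresholds of $T_{\lambda_{\max}}H$ and $T_{\lambda_{\min}}H$ are $\tau^{i-1}$ and $\tau^{i+1}$, and their values at $0$ are $0$ and $-\Delta(1-p_0)$. Hence

$$a\,T_{\lambda_{\max}}H+q\,T_{\lambda_{\min}}H=H-\Delta g, \tag{A.2}$$

because the two sides agree at $0$ and, by (A.1), have the same slopes.

*The bound for a given mean.* Write $\lambda_k=x_k\lambda_{\max}+(1-x_k)\lambda_{\min}$ with $x_k\in[0,1]$. The cost of a decision is linear in the price, so every feasible decision satisfies

$$\lambda_kv_k+H(s_{k+1})\ \ge\ x_k\,T_{\lambda_{\max}}H(s_k)+(1-x_k)\,T_{\lambda_{\min}}H(s_k). \tag{A.3}$$

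Given the earlier prices, $s_k$ is known and $x_k$ has mean $a$. By (A.2), the right side has expectation $\mathbf E[H(s_k)]-\Delta g$. Summing over $k$ gives

$$\mathbf E\Big[\sum_{k=0}^{N-1}\lambda_kv_k\Big]\ \ge\ -N\Delta g+H(s_0)-\mathbf E[H(s_N)].$$

Since $H$ is bounded, $\mathcal V_\infty\le\Delta g$. If the prices take only the two extreme values, the stationary rule (4) for $H$ makes (A.3) an equality, so $\mathcal V_\infty=\Delta g$. This proves (iii) and Corollary 1.

*The best mean.* Let $S=\sum_{j=1}^na^jq^{n+1-j}$. Then $g=S/Z$ and $Z=aZ+qZ=2S+a^{n+1}+q^{n+1}$. Therefore

$$nZ-2(n+1)S=n(a^{n+1}+q^{n+1})-2S=\sum_{j=1}^n(a^j-q^j)(a^{n+1-j}-q^{n+1-j})\ \ge\ 0,$$

since the two factors in each term have the same sign. Thus $g\le n/(2(n+1))$, with equality at $a=1/2$. This proves (i).

*The differential cost.* At $a=1/2$, identity (A.2) is the Bellman equation with $\gamma^*=-\Delta g$. Here $p_j=1/(n+1)$, so $\tau^i=\lambda_{\min}+\Delta(n-i)/(n+1)$. By (3), the intercept of $H$ on cell $i$ is $-\Delta(1+\cdots+i)/(n+1)$. Hence $H$ is the function (8), which proves (ii). ∎
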